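# Using Discrete Convexity to Classify Control with Price Menus for Bounded Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of an election attack depends on the voting rule and also on how the voters are priced. Fitzsimmons and Hemaspaandra (2023) proved that control by replacing voters for 2-Approval and priced bribery for 2-Veto are in P. In these problems a voter has a single price. We let each voter post a *menu*, with a separate price for each ballot they are willing to cast and possibly a price for being absent. The chair must make a preferred candidate win with a prescribed turnout and within a budget.

For 2-Approval and 2-Veto we show that this problem is in P whenever the menus are M-convex, even if the numbers of voters are given in binary. This contains both earlier results. We then classify the problem for every finite family of menus and every scoring rule with a fixed list of nonzero coefficients, with unchangeable voters always allowed. Each case is in P, equivalent to Exact Perfect Bipartite Matching, or NP-complete, according to an explicit criterion. In particular, for 2-Approval and 2-Veto any one menu that is not M-convex already gives NP-completeness.

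## 1 Introduction

People and software agents alike use elections to reach joint decisions, and a basic question about a voting rule is how hard it is to influence its outcome. In constructive control by replacing voters (CCRV), a chair exchanges some registered voters for equally many unregistered ones [19]. In bribery, an agent pays voters to change their votes [8].

Fitzsimmons and Hemaspaandra [12] used weighted matching to prove that 2-Approval-CCRV is in P, answering a question of Erdélyi et al. [6]. They proved the same for 2-Veto priced bribery and 2-Approval priced replacement, and asked how far the method extends. In each of these problems a voter has just one price. A voter may well charge more for a large change than for a small one, and may refuse some ballots entirely.

For prices that depend on the new ballot, particular models have been classified. Faliszewski [7] showed that $k$-Approval bribery is in P if each point is moved at its own price. Swap bribery [5] is NP-complete already for 2-Approval (see [2]). The dichotomy theorems for adding voters [13] and for deleting voters and bribery [14] cover all pure scoring rules, but keep the pricing fixed. There is also an intermediate case: CCRV for the rule First-Last is equivalent to Exact Perfect Bipartite Matching [11].

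We vary the rule and the pricing together. In our problem, Menu Control, the chair chooses one offer from each voter's menu, subject to a prescribed turnout. We study *bounded* scoring rules, which have a fixed list of nonzero coefficients. They include $k$-Approval, $k$-Veto, First-Last, and truncated Borda, but not Borda itself. Our results are as follows.

- For 2-Approval and 2-Veto, Menu Control is in P for all M-convex menus (Theorem 3). The polynomial-time voting results of [12] are special cases. The problem stays in P when voter counts are in binary (Theorem 13).

- We determine the complexity of Menu Control for every bounded rule and every finite family of menus, where unchangeable voters are always allowed (Theorem 9). If no voter can be absent, the problem is in P when the menus are M-convex at a common scale. If some voter can be absent and all menus are M-convex, it is in P for Plurality, Veto, 2-Approval, and 2-Veto, and equivalent to Exact Perfect Bipartite Matching for First-Last. **Every other case is NP-complete.**

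- One argument gives all of the hardness results. We show that a family of menus that cannot build a certain simple gadget must be M-convex at a common scale (Lemma 11).

Several of our tools come from earlier work. M-convexity is due to Murota [21]. The slack vertex that fixes the turnout is from [12]. Deriving hardness from a failed exchange axiom goes back to Feder's work on Boolean constraints [9]; here we must also handle prices, integer scores, and turnout. Extensions of matching by local exchange constraints are studied in [17] and, with valuations, in [24]. Our algorithm for 2-Approval and 2-Veto needs only ordinary weighted matching.

## 2 Preliminaries

A *bounded scoring rule* $\mathcal R$ is given by nonzero integers $\alpha_1\ge\dots\ge\alpha_t$ with $t\ge1$ and greatest common divisor 1. The positive coefficients go to the top positions of a vote, the negative ones go to the bottom positions, and all other positions get 0. Elections have a set $C$ of $m>t$ candidates, and all candidates with the highest score win.

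For $k$-Approval the list consists of $k$ ones, and for $k$-Veto of $k$ minus ones. Plurality and Veto are the cases $k=1$. First-Last has the list $1,-1$.

We identify a vote with its *ballot*, the vector in $\mathbb Z^C$ of the points it gives. Every ballot has coordinate sum $\sigma=\sum_i\alpha_i$. We write $e_a$ for a unit vector and $\mathbf 1$ for the all-ones vector.

### 2.1 Election-Attack Problems

A *menu* $f$ over a finite set $A$ consists of a nonempty set of ballots $x\in\mathbb Z^A$, each with a price $f(x)\in\mathbb N$, and an absence price $f(\bot)\in\mathbb N\cup\{\infty\}$. We put $f(x)=\infty$ for all other vectors.

The menu is *optional* if $f(\bot)<\infty$. Its *offers* are its ballots, together with $\bot$ if it is optional. A *selection* chooses one offer for each voter. Its price is the sum of the chosen prices, and its *turnout* is the number of voters who are not absent.

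**Name:** $\mathcal R$-Menu-Control

**Given:** Candidates $C$, a preferred candidate $p$, $n$ voters with explicitly listed menus over $C$, a turnout $N$, and a budget $B\ge0$. Prices and the budget are in binary.

**Question:** Is there a selection with turnout $N$ and price at most $B$ in which $p$ wins?

A *copy* of a menu is obtained by renaming $A$ injectively into $C$ and giving 0 points to the other candidates. A *fixed* voter has one ballot, of price 0, and cannot be absent. For a finite set $\Gamma$ of menus, $\mathcal R$-Menu-Control$(\Gamma)$ is the restriction in which each voter is fixed or has a copy of a menu in $\Gamma$.

The problems of [12] are expressed as follows, with $N$ equal to the number of registered voters.

- In *priced CCRV*, a registered voter $v$ offers their ballot for 0 and absence for $\pi(v)$. An unregistered voter $w$ offers their ballot for $\pi(w)$ and absence for 0. Plain CCRV has $\pi(v)=1$ and $\pi(w)=0$.
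- In *priced bribery*, the registered voters are as above. We add $N$ *free* voters, who offer absence and every ballot for 0.

### 2.2 Matching

A *perfect $b$-matching* of a multigraph is a set of edges that meets each vertex $v$ exactly $b(v)$ times. Exact Perfect Bipartite Matching (EPBM) asks whether a bipartite graph with some red edges has a perfect matching with exactly a given number of red edges [22]. It is in RP [20]. A recent preprint claims that it is in P [3]; we do not use that claim.

Equivalence with EPBM is meant under polynomial-time disjunctive truth-table (dtt) reductions, as in [11].

**Theorem 1 (known).**

1. A minimum-weight perfect $b$-matching of a multigraph with integer weights can be found in polynomial time [4].
2. If edges have integer capacities $\kappa$, the convex hull of the perfect $b$-matchings is given by $0\le\xi\le\kappa$, the degree equations, and
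$$\xi(E[U])+\xi(F)\le\lfloor (b(U)+\kappa(F))/2\rfloor$$
for all vertex sets $U$ and all sets $F$ of edges leaving $U$. Here $E[U]$ is the set of edges inside $U$ [4], [23, Chapter 32].
3. Deciding whether a bipartite multigraph has a perfect $b$-matching with exactly a given number of red edges reduces to EPBM [11, Theorem 5].
4. EPBM dtt reduces to deciding whether a loopless digraph has a set of arc-disjoint cycles of exactly a given total length [22], [11, Section 3.1].

### 2.3 Discrete Convexity

A function $F:\mathbb Z^A\to\mathbb Z\cup\{\infty\}$ with finite nonempty domain is *M-convex* if the following holds. For all $x,x'$ in its domain and each $a$ with $x_a>x'_a$, there is a $b$ with $x_b<x'_b$ and
$$F(x)+F(x')\ge F(x-e_a+e_b)+F(x'+e_a-e_b).$$
A set is M-convex if the function that is 0 on it and $\infty$ elsewhere is M-convex.

**Theorem 2 (known).**

1. A finite nonempty set $Q\subseteq\mathbb Z^A$ is M-convex if, for all $x,x'\in Q$ and $a$ with $x_a>x'_a$, some $b$ with $x_b<x'_b$ has $x-e_a+e_b\in Q$ [21, Theorem 4.3].
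2. $F$ is M-convex if, for each rational vector $y$, the minimizers of $F(x)+y\cdot x$ form an M-convex set [21, Theorem 6.30].
3. Given evaluation oracles for two M-convex functions and a point in each domain, the minimum of their sum can be computed in time polynomial in the dimension, the coordinate range, and the bit length of the values [16], [21, Chapters 9 and 10].

For a positive integer $g$, a menu $f$ is *$g$-convex* if its ballots are coordinatewise congruent modulo $g$ and $z\mapsto f(x^0+gz)$ is M-convex, where $x^0$ is any ballot of $f$. So 1-convex means M-convex. The absence price is not restricted. A menu with one ballot is $g$-convex for every $g$, and for $t=1$ all menus are 1-convex.

## 3 2-Approval/Veto Menu Control is in P for Convex Menus

For these two rules a ballot is a pair of candidates, and we write $f(ab)$ for its price. The exchange condition is automatic for intersecting pairs. So $f$ is 1-convex exactly when
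$$f(ab)+f(cd)\ \ge\ \min\{f(ac)+f(bd),\ f(ad)+f(bc)\}\tag{1}$$
for all distinct $a,b,c,d$.

Free voters satisfy (1). So do the per-point prices of [7], which have the form $f(ab)=\min\{u_a+v_b,\ u_b+v_a\}$: exchange the two $v$-terms on the left of (1).

**Theorem 3.** For 2-Approval and 2-Veto, Menu Control restricted to 1-convex menus is in P.

We first put menus in a layered form. This is a version of the known correspondence between rank-two valuated matroids and tree metrics (see [15]). We include a proof that allows infinite prices.

**Lemma 4.** Let $f$ satisfy (1), and let $A$ be the set of candidates occurring in its pairs. In polynomial time we can find integers $w_a$ for $a\in A$, successively finer partitions $P_0=\{A\},P_1,\dots,P_h$ of $A$, positive integers $\lambda_1,\dots,\lambda_{h-1}$, and $\lambda_h=\infty$, such that for distinct $a,b\in A$,
$$f(ab)=w_a+w_b+\sum_{j\ge1:\ a,b\text{ in one class of }P_j}\lambda_j .$$

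*Proof.* Start from $w=0$, and raise each $w_a$ in turn as far as the inequalities $w_a+w_b\le f(ab)$ allow. Put $u(ab)=f(ab)-w_a-w_b$. Then $u\ge0$, $u$ satisfies (1), and every $b\in A$ has a partner $b'$ with $u(bb')=0$.

We claim that $u(ac)\ge\min\{u(ab),u(bc)\}$ for distinct $a,b,c$. This is clear if $b'\in\{a,c\}$. Otherwise it follows from
$$u(ac)=u(ac)+u(bb')\ge\min\{u(ab)+u(cb'),\ u(ab')+u(bc)\}.$$

Let $\theta_1<\dots<\theta_{h-1}$ be the finite positive values of $u$, and put $\theta_0=0$ and $\theta_h=\infty$. By the claim, "$a=b$ or $u(ab)\ge\theta_j$" is an equivalence relation. Let $P_j$ be its partition and put $\lambda_j=\theta_j-\theta_{j-1}$. The sum telescopes to $u(ab)$. ∎

**Example 1.** Let $f(ab)=0$, $f(ap)=f(bp)=1$, $f(ac)=f(bc)=2$, and $f(cp)=6$. Then $w_a=w_b=0$, $w_p=1$, $w_c=2$, $P_1=\{\{a\},\{b\},\{c,p\}\}$, and $\lambda_1=3$. This voter adds a surcharge of 3 for giving up both $a$ and $b$.

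For a selection, let $n_c$ be the number of chosen pairs that contain $c$. We assume that $N$ lies between the number of nonoptional voters and $n$, since otherwise no selection has turnout $N$.

**Lemma 5.** Given menus satisfying (1) and convex functions $\varphi_c:\{0,\dots,N\}\to\mathbb Z$, we can minimize
$$\text{price}+\sum_{c\in C}\varphi_c(n_c)$$
over all selections of turnout $N$ in polynomial time.

*Proof.* We reduce to minimum-weight perfect $b$-matching.

**The graph.** Each candidate $c$ is a vertex with $b(c)=N$. A slack vertex $\ast$ has $b(\ast)=(m-2)N$. There are $N$ padding edges between $c$ and $\ast$, and the $j$th has weight $\varphi_c(N-j)-\varphi_c(N-j+1)$. For each voter, apply Lemma 4 and add the following.

- Two vertices $r,r'$ with $b$-value 1. If the menu is optional, they are joined by an edge of weight $f(\bot)$.
- For each level $j$ and class $X\in P_j$, two vertices $X_j^{\rm in},X_j^{\rm out}$ with $b$-value 2, joined by two edges of weight 0.
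- Edges of weight 0 from $r$ and from $r'$ to $A_0^{\rm in}$.
- For $X\in P_j$ contained in $Y\in P_{j-1}$, an edge between $Y_{j-1}^{\rm out}$ and $X_j^{\rm in}$ of weight 0. If $j<h$, a second such edge of weight $\lambda_j$.
- For $a\in X\in P_h$, an edge of weight $w_a$ from $X_h^{\rm out}$ to the candidate $a$.

**Correctness.** Consider an edge set that meets the $b$-values of one voter's vertices. The vertices $X_j^{\rm in}$ and $X_j^{\rm out}$ have equal $b$-values, so equally many chosen edges enter and leave each class. If $rr'$ is chosen, no chosen edge reaches a candidate and the weight is $f(\bot)$.

Otherwise two paths descend through the partitions. Only one edge enters a class of $P_h$, so they end at candidates $a,b$ in different classes of $P_h$. Every such pair is possible, and these are exactly the pairs of finite price. An edge of weight $\lambda_j$ is needed exactly when both paths enter one class of $P_j$. So the least weight for reaching $a$ and $b$ is $f(ab)$.

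The candidates' $b$-values sum to $mN$, and padding edges cover $(m-2)N$ of this. Hence every perfect $b$-matching describes a selection of turnout $N$. Conversely, each such selection extends to a perfect $b$-matching with $N-n_c$ padding edges at $c$.

By convexity the padding weights are nondecreasing in $j$, so the lightest $N-n_c$ of them sum to $\varphi_c(n_c)-\varphi_c(N)$. The required minimum is therefore the minimum matching weight plus $\sum_c\varphi_c(N)$. Theorem 1(1) computes it. ∎

*Proof of Theorem 3.* For $s\in\{0,\dots,N\}$, define the convex penalties
$$\mathrm{over}_s(i)=(B+1)\max\{0,i-s\},\qquad \mathrm{under}_s(i)=(B+1)\max\{0,s-i\}.$$
For 2-Approval use $\varphi_p=\mathrm{under}_s$, and $\varphi_c=\mathrm{over}_s$ for $c\ne p$. For 2-Veto interchange the two penalties. Let $\Phi(s)$ be the minimum from Lemma 5.

In a given selection, $p$ wins exactly when some $s$ makes all penalties zero. Any nonzero penalty exceeds the budget. So the instance is positive exactly when $\min_s\Phi(s)\le B$. ∎

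**Corollary 6.** For 2-Approval and 2-Veto, priced CCRV and priced bribery are in P. Bribery remains in P if each voter has a 1-convex menu of ballots in addition to a flat price for casting an arbitrary ballot.

*Proof.* The menus in Section 2.1 are 1-convex. For the last statement, use the flat price as the absence price, add $n$ free voters, and set $N=n$. ∎

## 4 Convex Menus for Other Rules

**Theorem 7.** Fix a bounded rule and a positive integer $g$. Menu Control is in P when all menus are $g$-convex and none is optional. For Plurality and Veto it is in P for arbitrary menus.

*Proof.* For the first statement we may assume $N=n$. Pick a ballot $x^v$ from the menu $f_v$ of each voter $v$, and write the selected ballot as $x^v+gz^v$. The function
$$F(z)=\sum_v f_v(x^v+gz^v)$$
of the $nm$ variables $z^v_c$ is M-convex, since each exchange can be made within one voter's variables.

Let $L=\max_i|\alpha_i|$. For each possible final score $s\in[-nL,nL]$ of $p$, let $Q_s$ consist of the integer vectors $z$ with entries in $[-2L,2L]$ and total sum 0 such that
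$$\sum_v(x^v_c+gz^v_c)\le s\quad\text{for all }c,\text{ with equality for }c=p.$$
These constraints fix the total and restrict each variable and each candidate's block sum to an interval. We can therefore test emptiness and find a member greedily.

A nonempty $Q_s$ is M-convex. Suppose $z,z'\in Q_s$ and $z$ is larger at some coordinate. If $z$ is smaller at another coordinate of that block, exchange with it. Otherwise $z$ has the larger sum on that block, and so has the smaller sum on another block. Exchange with a coordinate of the latter block at which $z$ is smaller. In both cases both resulting vectors lie in $Q_s$.

By Theorem 2(3) we can minimize $F$ over each $Q_s$. We accept if some minimum is at most $B$.

For Plurality and Veto, represent absence by a ballot for a new candidate, whose score is required to equal $\alpha_1(n-N)$ and is not compared with $s$. All menus are then nonoptional and 1-convex, and the same argument applies. ∎

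The next theorem extends the equivalence for First-Last-CCRV from [11], and its proof adapts the constructions there.

**Theorem 8.** Let $\Gamma$ be a finite set of 1-convex First-Last menus, at least one of them optional. Then First-Last-Menu-Control$(\Gamma)$ is equivalent to EPBM.

*Proof.* We first describe a 1-convex menu $f$. It cannot contain both $e_a-e_c$ and $e_c-e_b$. Indeed, an exchange at $a$ would have to use $c$ and would produce the zero vector, which is not a ballot. So the set $A^+$ of possible first candidates is disjoint from the set $A^-$ of possible last candidates.

Write $f(a,b)$ for $f(e_a-e_b)$. Take ballots $(a,b)$ and $(a',b')$ with $a\ne a'$ and $b\ne b'$. An exchange at $a$ must use $a'$, and so
$$f(a,b)+f(a',b')\ge f(a',b)+f(a,b').$$
The same argument for the two new ballots gives equality. Hence the ballots are all of $A^+\times A^-$. If $(a_0,b_0)$ is a cheapest ballot, then $f(a,b)=w_a+w_b$ for the nonnegative integers $w_a=f(a,b_0)$ and $w_b=f(a_0,b)-f(a_0,b_0)$.

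**Reduction to EPBM.** Scores sum to 0, so a winning $p$ has a score $s\in\{0,\dots,n\}$. Since $\Gamma$ is finite, some integer $\Omega=O(n)$ exceeds the price of every selection. For each $s$ build the following multigraph.

- Each candidate has vertices $c^+$ and $c^-$, with $b(c^+)=n+s$ and $b(c^-)=n$, joined by $n$ edges of weight 0.
- A vertex $\ast$ with $b(\ast)=ms$ is joined to each $c^+$, $c\ne p$, by $n+s$ edges of weight 0.
- Each voter has vertices $r^+,r^-$ with $b$-value 1. There are edges $r^+a^+$ of weight $w_a$ for $a\in A^+$, and edges $r^-b^-$ of weight $w_b$ for $b\in A^-$. An optional voter also has an edge $r^+r^-$ of weight $f(\bot)+\Omega$.

The graph is bipartite, with the vertices $c^+$ and $r^-$ on one side. In a perfect $b$-matching the voter edges describe a selection, and the number of edges between $c^+$ and $\ast$ must be $s$ minus the score of $c$. These numbers sum to $ms$ for every selection. So the selections that extend to perfect $b$-matchings are exactly those in which $p$ wins with score $s$.

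The weight of the matching is the price plus $\Omega$ times the number of absentees. We therefore ask for weight exactly $B'+\Omega(n-N)$, for each $s$ and each $0\le B'\le\min\{B,\Omega-1\}$.

Replace each edge of weight $w>0$ by a path of $2w-1$ edges, alternately red and nonred and beginning with red. Give the inner vertices of the path $b$-value 1. This turns weight into a count of red edges, and Theorem 1(3) applies.

**Reduction from EPBM.** By Theorem 1(4), we may start with a digraph and a required total length $k$. Fix an optional $f\in\Gamma$ and one of its ballots. For each arc $(a,b)$, create a copy of $f$ in which this ballot becomes $e_a-e_b$ and all other candidates are private to the copy. Add a new candidate $p$. Set $N=k$, and let the budget allow every selection.

Since $p$ has score 0, it wins exactly when all scores are 0. The private candidates then exclude all ballots except the chosen ones, as the reverse ballot is not in the menu. So winning selections correspond to sets of $k$ arcs with equal indegree and outdegree at every vertex. These are the unions of arc-disjoint cycles of total length $k$. ∎

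## 5 All Remaining Cases are NP-complete

**Theorem 9.** Let $\mathcal R$ be a bounded scoring rule and $\Gamma$ a finite set of menus.

1. Suppose no menu in $\Gamma$ is optional. If there is one $g$ for which all menus in $\Gamma$ are $g$-convex, then $\mathcal R$-Menu-Control$(\Gamma)$ is in P. Otherwise it is NP-complete.
2. Suppose some menu in $\Gamma$ is optional. Then $\mathcal R$-Menu-Control$(\Gamma)$ is
   - in P if all menus in $\Gamma$ are 1-convex and $\mathcal R$ is Plurality, Veto, 2-Approval, or 2-Veto;
   - equivalent to EPBM if all menus in $\Gamma$ are 1-convex and $\mathcal R$ is First-Last;
   - NP-complete otherwise.

**Example 2.** For 2-Approval, let $f(ab)=0$ and let the other five pairs from $\{a,b,c,d\}$ cost 1. This menu violates (1). So bribery with fixed voters becomes NP-complete when a bribed voter must stay within a personal list of four candidates.

For the rule $\langle2,1,0,\dots,0\rangle$, the ballots $(2,1),(1,2)$ form a 1-convex menu, and $(2,1,0),(0,1,2)$ form a 2-convex menu. Without absence, each menu alone gives a problem in P. Together they give an NP-complete problem.

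Membership in NP is immediate, and Theorems 3, 7, and 8 give the other parts of Theorem 9. It remains to prove NP-hardness.

A *gadget* is a finite collection of voters with copies of menus in $\Gamma$. Its candidates are divided into *terminals* and *inner* candidates, and each inner candidate has an integer target. A *run* is a selection in which every inner candidate's score equals its target. Its *output* is the vector of terminal scores. We consider only gadgets that have a run.

A gadget also has a rational *potential* $y$ on its terminals. A run is *optimal* if it has the fewest absentees and, subject to this, minimizes
$$\text{price}+y\cdot\text{output}.$$
The gadget *realizes* the set $Q$ of outputs of its optimal runs. Runs with equally many absentees have outputs with the same coordinate sum. We have four operations.

- **Shift.** Adding one constant to all entries of $y$ leaves $Q$ unchanged.
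- **Face.** The part of $Q$ on a face of its convex hull is realized. Add to $y$ a small multiple of a linear function minimized on that face.
- **Pin.** If some $x\in Q$ has $x_a=v$, we may make $a$ inner with target $v$. The new optimal runs are the old optimal runs that give $a$ score $v$.
- **Glue.** Suppose two gadgets share only terminals, and their potentials agree on them. Their union realizes the Minkowski sum of their sets, because their runs are independent and the objectives add.

A *segment* is a realized set of at least two collinear points. It is *wide* if its direction has at least three nonzero coordinates. A *switch of weight $w>0$* is a gadget that has exactly two terminals, of equal potential, and realizes a translate of $\{(w,0),(0,w)\}$. After a shift, a switch can be glued to any terminal.

**Lemma 10.** If $\Gamma$ realizes a wide segment, then $\mathcal R$-Menu-Control$(\Gamma)$ is NP-hard.

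*Proof.* Let $u$ be an endpoint of the segment and $u+d$ the next point. Every point is $u+\lambda d$ with $\lambda=0$ or $\lambda\ge1$. Choose terminals $a_1,a_2,a_3$ at which $d$ is nonzero. Let $\nu$ be the turnout of an optimal run, and let $\pi_0,\pi_1$ be the prices of optimal runs with outputs $u,u+d$.

We reduce from 3-Dimensional Matching. An instance has disjoint sets $X_1,X_2,X_3$ of size $q$ and $\ell$ triples in $X_1\times X_2\times X_3$. It asks for triples covering each element exactly once. We may assume that each element $e$ lies in $\deg(e)\ge1$ triples, so $\ell\ge q$.

**The targets.** Take one copy of the gadget for each triple, with $a_i$ renamed to the triple's $i$th element. The other terminals are shared by all copies, and inner candidates are private. The potentials agree wherever copies meet. Define terminal targets
$$z_e=\deg(e)u_{a_i}+d_{a_i}\quad(e\in X_i),\qquad z_c=\ell u_c+qd_c\quad(\text{other terminals }c).$$
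Put $N_0=\ell\nu$ and $B=(\ell-q)\pi_0+q\pi_1$.

Given a 3-dimensional matching, use output $u+d$ for its triples and $u$ for the others. This meets all targets, with turnout $N_0$ and price $B$.

Conversely, take a selection that meets all targets, with turnout $N_0$ and price at most $B$. Each copy has turnout at most $\nu$, and hence exactly $\nu$. Write $\mu=\pi_0+y\cdot u=\pi_1+y\cdot(u+d)$. The sum over all copies of price plus $y\cdot{}$output is at most
$$B+\ell\,y\cdot u+q\,y\cdot d=\ell\mu .$$
So every copy has an optimal run. The target of $e$ now says that the values $\lambda$ of the triples containing $e$ sum to 1. Exactly one of them is 1 and the rest are 0. Thus the triples with $\lambda=1$ form a 3-dimensional matching.

**The fixed voters.** Add a new candidate $p$, and extend $z$ by the inner targets and $z_p=0$. The entries of $d$ sum to 0, so those of $z$ sum to $\sigma N_0$. We construct polynomially many fixed ballots whose sum is $K\mathbf 1-z$ for some $K$.

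Since $m>t$, some ballot gives $\alpha_i$ to $a$ and 0 to $b$. Swapping $a$ and $b$ shows that $\alpha_i(e_a-e_b)$ is a difference of two ballots. As the $\alpha_i$ have greatest common divisor 1, $e_a-e_b$ is a signed sum of a constant number of ballots.

For any ballot $x^0$, the vector $z-N_0x^0$ has sum 0 and polynomially bounded entries. Hence $-z$ is a signed sum of polynomially many ballots. Replace each negative term $-x$ by the other $m-1$ cyclic shifts of $x$, which sum to $\sigma\mathbf 1-x$. This gives the fixed ballots.

Let $N$ be $N_0$ plus the number of fixed voters. Suppose the gadget voters contribute $X$ in a selection of turnout $N$. The final scores are $K\mathbf 1+X-z$. The vector $X-z$ has sum 0 and is 0 at $p$. So $p$ wins exactly when $X=z$, that is, when all targets are met. ∎

**Lemma 11.** Suppose $\Gamma$ realizes no wide segment. Then all switches have the same weight $g$, and every menu in $\Gamma$ is $g$-convex. (We put $g=1$ if there is no switch.)

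*Proof.* **Step 1: switches have equal weights.** Suppose there are switches of weights $v<w$, and let $\gamma=\gcd(v,w)$. Glue $w/\gamma$ switches of weight $v$ and $v/\gamma$ switches of weight $w$ at one terminal, keeping their other terminals distinct. Pin the common terminal at $vw/\gamma$ above its least value.

The only nonnegative integer solutions of $iv+jw=vw/\gamma$ are $(w/\gamma,0)$ and $(0,v/\gamma)$. So we realize two points that differ in $(v+w)/\gamma\ge3$ coordinates. This is a wide segment, a contradiction.

**Step 2: consecutive points of a segment differ by a vector $g(e_a-e_b)$.** The direction of a segment has sum 0 and at most two nonzero entries. So the segment is
$$\{u+\lambda(e_a-e_b):\lambda\in\Lambda\}\qquad\text{with }0\in\Lambda\subseteq\mathbb N.$$
For positive $\rho\in\Lambda$, glue two copies at all terminals except $a$. Pin the shared terminals at their values in $2u+\rho(e_a-e_b)$. The two remaining terminals have equal potential, and the realized set is a translate of
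$$\{(\lambda,\lambda')\in\Lambda^2:\lambda+\lambda'=\rho\}.$$

If $\rho$ is the least positive member of $\Lambda$, this is a switch of weight $\rho$, so $\rho=g$. If $\Lambda$ had members not divisible by $g$, the least of them would also give a switch of its own weight, since one of $\lambda,\lambda'$ would not be divisible by $g$. That contradicts Step 1. So $\Lambda\subseteq g\mathbb N$.

Now suppose consecutive members $\lambda<\lambda'$ differ by $jg$ with $j\ge2$. Glue $j$ switches to $a$, with distinct new other terminals. Pin $a$ at the score it has when the segment is at $\lambda'$ and every switch gives $a$ its lower value.

If $i$ switches give $a$ their higher value, the segment must be at $\lambda'-ig$, and so $i\in\{0,j\}$. The two resulting outputs differ at $b$ and at the $j$ new terminals. This is a wide segment, again a contradiction.

The vertices of a polytope are connected by its edges. So Step 2 and the Face operation give the following fact.

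> (†) For every realized set $Q$, all vertices of its convex hull are congruent modulo $g$.

**Step 3: the ballots of a menu are congruent modulo $g$.** Let $x,x'$ be ballots of $f\in\Gamma$, and let $a$ be one of its candidates. Take $g$ copies of $f$ that share every candidate except $a$. Make the shared candidates inner, with their values in $(g-1)x+x'$ as targets. The $g$ copies of $a$ are terminals of potential 0.

There is a run without absentees, so every point of the realized set has coordinate sum $(g-1)x_a+x'_a$. The set is invariant under permutations of the terminals. Take a vertex of its convex hull. Its permutations are vertices too, so by (†) its $g$ entries are mutually congruent modulo $g$. Their sum is then divisible by $g$, which gives $x'_a\equiv x_a\pmod g$.

**Step 4: the exchange property.** Fix $f\in\Gamma$ and a rational $y$. A single voter realizes the set $Q$ of ballots that minimize $f(x)+y\cdot x$. Let $x,x'\in Q$ with $x_a>x'_a$. Let $Q'$ be the part of $Q$ in the box with opposite corners $x$ and $x'$.

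We can realize $Q'$, up to translation and removal of constant coordinates. If $x_c=x'_c$, pin $c$ at that value. Otherwise $|x_c-x'_c|=jg$ for some $j\ge1$, by Step 3. Glue $j$ switches between $c$ and one new terminal $c'$. Pin $c$ at the score it has when the voter gives it $\max\{x_c,x'_c\}$ and every switch gives it the lower value.

The voter must now give $c$ one of the values $\max\{x_c,x'_c\}-ig$ with $0\le i\le j$. By Step 3 this is exactly the box constraint. The score of $c'$ is that value plus a constant, so $c'$ takes the place of $c$. Doing this for every $c$ realizes $Q'$ as claimed.

As a corner of the box, $x$ is a vertex of the convex hull of $Q'$. It does not minimize coordinate $a$, so some edge leaving $x$ decreases that coordinate. By Step 2, the next point of $Q'$ on this edge is $x-ge_a+ge_b$ for some $b$. This point lies in the box, so $x_b<x'_b$.

By Theorem 2(1), $(Q-x^0)/g$ is M-convex for any ballot $x^0$ of $f$. This holds for every $y$, so $f$ is $g$-convex by Theorem 2(2). ∎

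**Lemma 12.** Suppose $\Gamma$ realizes no wide segment and contains an optional menu. Then all its menus are 1-convex, and $\mathcal R$ is Plurality, Veto, 2-Approval, 2-Veto, or First-Last.

*Proof.* The case $t=1$ is immediate, so let $t\ge2$. Take $g$ from Lemma 11 and an optional $f\in\Gamma$. Let $S$ be the support of a ballot of $f$, and let $D$ be the set of ballots of $f$ with support $S$.

Fix $b\in S$ and put $Z=\{x_b:x\in D\}$. Then $0\notin Z$. An exchange between members of $D$ gives ballots supported inside $S$, and these are again in $D$. So $Z$ is an arithmetic progression with difference $g$, possibly with one term.

Let $v\in Z$ have least absolute value. We claim that $v$ is not a sum of two members of $Z$. If it were, then $v\equiv2v\pmod g$, so $Z$ would consist of multiples of $g$. Since $Z$ avoids 0, its members would all have one sign. But then any sum of two members has absolute value greater than $|v|$.

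Take two copies of $f$ sharing only $b$. Make $b$ inner with target $v$, and make the copies of the candidates outside $S$ inner with target 0. The two copies of $S-\{b\}$ are the terminals. By the claim, in every run one voter is absent and the other casts a ballot $x\in D$ with $x_b=v$.

Choose a potential on $S-\{b\}$ for which exactly one such ballot, $x^b$, minimizes $f(x)+y\cdot x$, and use it on both copies. We realize two points that differ in $2(t-1)$ coordinates. Hence $t=2$.

Write $S=\{a,b\}$. The gadget is a switch, so $|x^b_a|=g$. Interchanging $a$ and $b$ gives a ballot $x^a\in D$ with $|x^a_b|=g$. Since $x^a$ and $x^b$ are congruent modulo $g$, both coefficients of the rule are divisible by $g$. So $g=1$.

Finally, name $a$ and $b$ so that some ballot in $D$ gives $b$ a coefficient of least absolute value. Then $x^b$ does so too, and $\max\{|\alpha_1|,|\alpha_2|\}=|x^b_a|=1$. So the rule is 2-Approval, 2-Veto, or First-Last. ∎

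*Proof of Theorem 9.* By Lemmas 11 and 12, $\Gamma$ realizes a wide segment in every case claimed to be NP-complete. Lemma 10 gives NP-hardness. ∎

## 6 Pushing the Boundary

The graphs in [12] and in Section 3 have at least one edge per voter. In the *high-multiplicity* representation [10], each menu is listed once, with its number of voters in binary. The graphs are then exponentially large, and $s$ has exponentially many possible values.

We overcome the first difficulty by proximity to a linear program, in the spirit of Anstee [1]. For the second we use convexity on parity classes, which Lassota and Ligthart [18] used for matching problems with additional variables. Their theorem could also be applied to the single-price cases below.

**Theorem 13.** For 2-Approval and 2-Veto, Menu Control restricted to 1-convex menus is in P in the high-multiplicity representation. So are all problems in Corollary 6.

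*Proof.* We compute $\min_s\Phi(s)$, with $\Phi$ as in the proof of Theorem 3. The full graph of Lemma 5 is used only in the analysis.

**Finding $s$.** The padding edges at each candidate form two bundles, of sizes $N-s$ and $s$. Their weights are $-(B+1)$ and 0 for $\mathrm{over}_s$, and 0 and $B+1$ for $\mathrm{under}_s$. Regard each bundle as one edge with a capacity. These capacities are the only part of the graph that depends on $s$.

When $s$ is restricted to one parity, every right-hand side in Theorem 1(2) is an affine function of $s$. The minimum of a linear program is convex in its right-hand side, and $\sum_c\varphi_c(N)$ is affine in $s$. So $\Phi(s+2)-\Phi(s)$ is nondecreasing on each parity class. Binary search finds the minimum with $O(\log(N+2))$ evaluations of $\Phi$.

**Evaluating $\Phi(s)$.** Call the voters with one listed menu a *group*, whose options are their offers. Each bundle of padding edges is also a group, with options "used" and "unused."

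Form a linear program with a nonnegative variable for each group and option. The variables of a group sum to its size, the degree equations hold at $C\cup\{\ast\}$, and the total of prices and padding weights is minimized. The number $H$ of variables is polynomial in the input size.

Compute an optimal solution $\xi^*$. Round each entry up or down, preserving the group sums, to get an integer vector $\xi^0$. Each variable occurs in at most two degree equations, with coefficient 1. So the degrees $b'$ given by $\xi^0$ satisfy $\|b-b'\|_1\le2H$. Zero entries stay zero, so by complementary slackness $\xi^0$ is optimal for the program with degrees $b'$.

Let $E^0$ be an edge set that carries out $\xi^0$ with a cheapest routing for each voter. It has minimum weight among edge sets with the same degrees. Indeed, any such set gives a feasible solution of that program of no greater cost.

Let $E$ be a minimum-weight perfect $b$-matching with $|E\triangle E^0|$ least. Then $E\triangle E^0$ contains no closed trail of even length that alternates between $E$ and $E^0$. Switching along such a trail preserves all degrees in either set. By the optimality of both sets it would preserve weight, and it would bring $E$ closer to $E^0$.

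At each vertex, pair as many edges of $E\setminus E^0$ as possible with edges of $E^0\setminus E$. At most $2H$ edge ends remain unpaired. So $E\triangle E^0$ splits into at most $H$ alternating trails. No trail visits a vertex three times, since two of the visits would enclose a closed alternating trail of even length.

Hence at most $4H$ edges of $E\triangle E^0$ meet any candidate. A voter whose offer differs between $E$ and $E^0$ owns such an edge. So there are at most $4mH$ such voters.

Voters in a group are interchangeable. For each voter variable $\xi^0_i$ we may therefore commit $\max\{0,\xi^0_i-4mH\}$ voters to its offer without changing the optimum. At most $4mH^2$ voters remain. Subtract the committed turnout, shift the argument of each $\varphi_c$ by its committed count, and apply Lemma 5 to the remaining voters. Adding the committed prices gives $\Phi(s)$.

The encodings in Corollary 6 add at most one group of voters, so they also work in this representation. ∎

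## 7 Conclusion

The matching approach to 2-Approval and 2-Veto extends to all M-convex price menus, even with voter counts in binary. For finite families of menus, with fixed voters and a prescribed turnout, it extends no further unless P = NP. Theorem 9 gives the corresponding boundary for every bounded scoring rule.

Our classification does not cover rules such as Borda, or a joint price for a bloc of voters. Also, the reduction to EPBM in Theorem 8 needs polynomially bounded prices, and we leave open the complexity of First-Last with M-convex menus and binary prices.
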